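# Optimal Size of Regularization Terms by Adding One Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of a regularization term that minimizes the expected generalization error of a smooth parametric learning system. Murata [2001] derived a formula for this size from a higher order stochastic expansion of the estimator.

First we express the generalization error as a training error plus one integral, by raising the weight of the test example from 0 to 1. Then we read off the optimal size from the law of large numbers and dominated convergence. The bias, the variance and the rate of convergence of the estimator are never needed. The argument also shows that the original formula needs a correction: its bias term must be doubled. An exactly solvable example confirms this. The same calculation determines which form of the network information criterion (NIC) selects the optimal size.

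## 1 Introduction

The main theorem of Murata [2001] (Theorem 1 there) states that the asymptotically optimal size of a regularization term is $(\beta+\gamma)/\kappa$. The three constants are defined in Section 2. Here $\beta$ comes from the bias of the estimator, $\gamma$ from its variance, and $\kappa$ from the gradient of the regularization term. As printed, this statement is false unless $\beta=0$. We prove that the optimal size is

$$\alpha_{\rm opt}=\frac{2\beta+\gamma}{\kappa}.$$

The setting is that of the original theorem. The loss and the regularization term are general smooth functions, and the model need not be convex or contain the true distribution. The regularity conditions, which Murata leaves mostly unspecified, are written out.

The original derivation expands the estimator around the optimal parameter, computes its bias, and substitutes the result into the loss. The effect being sought has order $n^{-2}$, while the estimator fluctuates at order $n^{-1/2}$, so many cross terms have to be followed. We instead compare estimators that differ by $O(1/n)$, and use only the consistency of their common limit.

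The ingredients are familiar. Exchanging the test example with a training example underlies cross-validation (Stone [1977]) and stability bounds (Bousquet and Elisseeff [2002]). Differentiation with respect to the weight of one example comes from influence analysis (Cook and Weisberg [1982]), and Litman and Guo [2026] also express the generalization gap through the influence of an example on itself. What we add is the use of these tools to obtain the $n^{-2}$ term without a stochastic expansion.

Apart from Murata's paper, the closest result we know is that of Watanabe [2015]. It gives the $n^{-2}$ effect of a prior on the Bayesian generalization error and on cross-validation, for infinitely differentiable models. Lam [2021], Gotoh et al. [2021] and Lam and Wang [2026] discuss gains of this order in stochastic optimization. For choosing the size by information criteria, see Shibata [1989], Amari and Murata [1997] and Park et al. [2004].

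## 2 Generalization Error and Training Error

Let $Z,Z_0,Z_1,\dots$ be i.i.d. examples. Let $d(z,\theta)$ be the pointwise loss at $\theta\in\Theta\subset\mathbb R^m$, and put $L(\theta)=E\,d(Z,\theta)$. For a regularization term $r$, take any measurable minimizer

$$\bar\theta(\alpha)\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\sum_{p=1}^n d(Z_p,\theta)+\alpha r(\theta)\Big\}.$$

Its expected generalization error is

$$R_n(\alpha)=E\,L(\bar\theta(\alpha))=E\,d(Z_0,\bar\theta(\alpha)).$$

We assume the following regularity conditions.

1. $\Theta$ is compact, $d(z,\cdot)$ and $r$ are continuous, and $L$ has a unique minimizer $\theta^*$.
2. On a closed ball $B\subset\Theta$ centered at $\theta^*$, $d(z,\cdot)$ is $C^3$ and $r$ is $C^2$. The Hessian $\nabla^2L(\theta^*)$ is positive definite.
3. $E\,M(Z)^3<\infty$, where $M(z)=\|d(z,\cdot)\|$ and, with operator norms for derivatives,
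$$\|f\|=\max\Big\{\sup_\Theta|f|,\ \sup_B|\nabla f|,\ \sup_B|\nabla^2f|,\ \sup_B|\nabla^3f|\Big\}.$$

By dominated convergence, $L$ is continuous on $\Theta$ and $C^3$ on $B$, and its derivatives can be taken under the expectation. We shrink $B$ so that $\nabla^2L$ is positive definite on all of it. The squared $l_2$-norm is an admissible $r$, and so is the $l_1$-norm if no coordinate of $\theta^*$ vanishes.

We keep Murata's notation. Repeated indices are summed, $(q^{ij})$ is the inverse of $(q_{ij})$, and derivatives written with $\partial_i$ are evaluated at $\theta^*$:

$$g_{ij}=E(\partial_id\,\partial_jd),\quad q_{ij}=E(\partial_i\partial_jd),\quad t_{ijk}=E(\partial_i\partial_j\partial_kd),\quad s_{ijk}=E(\partial_i\partial_jd\,\partial_kd),$$

$$b^i=q^{ij}q^{kl}\Big(s_{jkl}-\tfrac12q^{k'l'}t_{jkk'}g_{ll'}\Big).\tag{1}$$

In Murata's paper $b/n$ is the leading bias of the estimator. For us Eq.(1) is only an abbreviation. The three constants are

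$$\beta=b^i\partial_ir,\qquad\gamma=q^{ik}q^{jl}g_{kl}\,\partial_i\partial_jr,\qquad\kappa=q^{ij}\partial_ir\,\partial_jr.$$

Now we add the test example $Z_0$ to the training set with weight $w$:

$$F_w(\theta)=\frac1n\Big\{w\,d(Z_0,\theta)+\sum_{p=1}^nd(Z_p,\theta)\Big\},\qquad\theta_{w,\alpha}\in\operatorname*{argmin}_\Theta\Big(F_w+\frac\alpha nr\Big),$$

with $\theta_{0,\alpha}=\bar\theta(\alpha)$. Fix any $a>0$. From here on $n$ is large, and all statements hold uniformly over $0\le w\le1$ and $|\alpha|\le a$. We write $E[X;A]$ for $E[X1_A]$.

The first lemma is the usual consistency statement, with a bound that allows us to discard atypical samples.

**Lemma 1** *There are constants $\varepsilon,C>0$ and events $A_n$, symmetric in $Z_0,\dots,Z_n$, with the following properties.*

*(i) On $A_n$, we have $\|F_w\|\le C$ and $\nabla^2(F_w+\alpha r/n)\succeq\varepsilon I$ on $B$, and $\theta_{w,\alpha}$ is unique and interior to $B$.*

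*(ii) $E[1+M(Z_0);A_n^c]=o(n^{-2})$.*

*(iii) Almost surely, $A_n$ holds for all large $n$, $\|F_w-L\|\to0$, and $\theta_{w,\alpha}\to\theta^*$.*

See Appendix A for the proof. On $A_n$, define

$$H_{w,\alpha}=\nabla^2\Big(F_w+\frac\alpha nr\Big)(\theta_{w,\alpha}),\qquad\phi_{w,\alpha}(z)=\nabla d(z,\theta_{w,\alpha})^{T}H_{w,\alpha}^{-1}\nabla d(z,\theta_{w,\alpha}).$$

As $w$ grows, the loss at $Z_0$ decreases at the rate $\phi_{w,\alpha}(Z_0)/n$. At $w=1$, $Z_0$ has become an ordinary training example. These two facts give the next lemma, proved in Appendix B.

**Lemma 2** *The expected generalization error satisfies*

$$R_n(\alpha)=E\Big[\frac n{n+1}F_1(\theta_{1,\alpha})+\frac1n\int_0^1\phi_{w,\alpha}(Z_0)\,dw\ ;\ A_n\Big]+o(n^{-2}).\tag{2}$$

No expansion is involved in Eq.(2). Its remainder is just the contribution of $A_n^c$.

## 3 Influence of Regularization on the Two Terms

Regularization moves the estimator by about $-\alpha v/n$, where $v^i=q^{ij}\partial_jr$. The first term of Eq.(2) is at its minimum when $\alpha=0$, so it changes at order $n^{-2}$. The second term already carries a factor $1/n$, so it too changes at order $n^{-2}$. We therefore need only the leading change of each.

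Put $y^i=q^{ij}\partial_jd(z,\theta^*)$ and

$$\psi(z)=2y^iv^j\,\partial_i\partial_jd(z,\theta^*)+y^iy^j\big(\partial_i\partial_jr-t_{ijk}v^k\big).\tag{3}$$

**Lemma 3** *There are random variables $\eta_n\ge0$, bounded by one constant and tending to $0$ almost surely, such that on $A_n$*

$$n^2\{F_w(\theta_{w,\alpha})-F_w(\theta_{w,0})\}=\tfrac12\kappa\alpha^2+O(\eta_n),\tag{4}$$

$$n\{\phi_{w,\alpha}(z)-\phi_{w,0}(z)\}=-\alpha\psi(z)+O\big(\eta_nM(z)^2\big).\tag{5}$$

*The implied constants are nonrandom and do not depend on $z$.*

See Appendix C for the proof. We have $\psi=O(M^2)$, and taking expectations in Eq.(3) gives

$$E\,\psi(Z)=2v^jq^{kl}s_{jkl}-v^jq^{kl}q^{k'l'}t_{jkk'}g_{ll'}+\gamma=2\beta+\gamma.\tag{6}$$

## 4 Optimal Size of Regularization

Subtract from Eq.(2) its value at $\alpha=0$ and insert Lemma 3:

$$n^2\{R_n(\alpha)-R_n(0)\}=E\Big[\frac n{n+1}\,\frac{\kappa\alpha^2}2-\alpha\psi(Z_0)+O\big(\eta_n(1+M(Z_0)^2)\big);A_n\Big]+o(1).$$

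The expectation of the error term tends to $0$ by dominated convergence, and $P(A_n)\to1$. Together with Eq.(6), this proves the main theorem.

**Theorem 1** *Uniformly for $\alpha$ in any bounded interval,*

$$n^2\{R_n(\alpha)-R_n(0)\}\longrightarrow\tfrac12\kappa\alpha^2-(2\beta+\gamma)\alpha.\tag{7}$$

*Hence, if $\nabla r(\theta^*)\ne0$, the expected generalization error is asymptotically minimized by*

$$\alpha_{\rm opt}=\frac{2b^i\partial_ir+q^{ik}q^{jl}g_{kl}\,\partial_i\partial_jr}{q^{ij}\partial_ir\,\partial_jr}.\tag{8}$$

To be precise, let $J$ be a compact interval containing $\alpha_{\rm opt}$. The limit in Eq.(7) is uniform and strictly convex, so a sequence $\alpha_n\in J$ satisfies $R_n(\alpha_n)=\inf_JR_n+o(n^{-2})$ if and only if $\alpha_n\to\alpha_{\rm opt}$. If only $\alpha\ge0$ is allowed, the optimum is $\max(\alpha_{\rm opt},0)$. Eq.(8) agrees with Eq.(20) of Murata [2001] exactly when $b^i\partial_ir=0$.

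Compactness of $\Theta$ serves only to control rare, distant estimates. Suppose that $\tilde\theta$ minimizes the regularized loss over a larger set, such as $\mathbb R^m$, and that

$$E[1+|L(\tilde\theta)|;\tilde\theta\notin\Theta]=o(n^{-2})$$

uniformly for bounded $\alpha$. Choose $\bar\theta=\tilde\theta$ whenever $\tilde\theta\in\Theta$. The two expected errors then differ by $o(n^{-2})$, so Theorem 1 holds for $\tilde\theta$ as well.

Lemma 3 also tells us how to estimate $\alpha_{\rm opt}$ with NIC (Murata et al. [1994]). Let $\bar q=H_{0,\alpha}$, and let $\bar g$ be the empirical second moment matrix of the vectors $\nabla d(Z_p,\bar\theta)+(\alpha/n)\nabla r(\bar\theta)$, $1\le p\le n$. For a constant $c$, consider

$$N_c(\alpha)=\frac1n\sum_{p=1}^nd(Z_p,\bar\theta(\alpha))+\frac cn\,\bar q^{ij}\bar g_{ij}.$$

**Theorem 2** *Almost surely, uniformly for $\alpha$ in any bounded interval,*

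$$n^2\{N_c(\alpha)-N_c(0)\}\longrightarrow\tfrac12\kappa\alpha^2-c(2\beta+\gamma)\alpha.$$

*Hence, if $\nabla r(\theta^*)\neq0$, minimizers of $N_c$ over a compact interval containing $c\,\alpha_{\rm opt}$ converge almost surely to $c\,\alpha_{\rm opt}$.*

See Appendix D for the proof. The usual coefficient $c=1$ thus selects the optimal size. Eq.(26) of Murata [2001] has $c=1/2$ and selects half of it.

## 5 Example

The following calculation is independent of our lemmas and shows that the correction is necessary. Let $Z$ take the values $1/2$ and $3/2$ with equal probability, and let

$$d(z,\theta)=\tfrac12(z-\theta^2)^2,\qquad r(\theta)=\theta^2,\qquad\Theta=[\tfrac14,2],$$

where superscripts now denote powers. Then $L(\theta)=\frac18+\frac12(\theta^2-1)^2$ and $\theta^*=1$. For $|\alpha|\le n/4$ the estimator satisfies $\bar\theta^2=\frac1n\sum_{p=1}^nZ_p-\frac\alpha n$, so

$$R_n(\alpha)=\frac18+\frac1{8n}+\frac{\alpha^2}{2n^2}.$$

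The optimal size is exactly $0$. On the other hand $q=4$, $g=1$, $t=12$ and $s=1$, which give

$$b=-\tfrac1{32},\qquad\beta=-\tfrac1{16},\qquad\gamma=\tfrac18,\qquad\kappa=1.$$

Eq.(8) yields $0$, whereas the original formula yields $1/16$.

The missing $\beta$ can be traced to two steps of Murata [2001]. Eq.(15) there replaces the empirical Hessian by its limit, and Appendix D there truncates $L$ at second order. Each step drops a term whose contribution to $R_n$ has order $\alpha/n^2$.

## 6 Conclusion

Varying the weight of one example splits the generalization error into two terms, and only the leading response of each to regularization matters. This gives the optimal size, with its bias term corrected, from three derivatives of the loss and two of the regularization term. NIC consists of empirical versions of the same two terms, which explains why it selects the same size.

## A Proof of Lemma 1

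Write $E_n$ for the average over $Z_1,\dots,Z_n$. We use the law of large numbers in the following form (Baum and Katz [1965]): if $h$ is real valued and $E|h(Z)|^3<\infty$, then $P(|E_nh-Eh|>\varepsilon)=o(n^{-2})$ for every $\varepsilon>0$.

The standard net argument makes this uniform. Let $f$ be $d$ on $\Theta$, or one of its partial derivatives of order at most three on $B$. Let $\omega_\delta(z)\le2M(z)$ be the modulus of continuity of $f(z,\cdot)$. For a finite $\delta$-net $\{\theta_j\}$,

$$\sup_\theta|(E_n-E)f(\cdot,\theta)|\le\max_j|(E_n-E)f(\cdot,\theta_j)|+|(E_n-E)\omega_\delta|+2E\omega_\delta.$$

Since $E\omega_\delta\to0$ as $\delta\to0$, we obtain

$$P(\|F_0-L\|>\varepsilon)=o(n^{-2})\quad\text{for every }\varepsilon>0.\tag{9}$$

Choose $\varepsilon$ so that $\nabla^2L\succeq5\varepsilon I$ on $B$ and $L\ge L(\theta^*)+9\varepsilon$ outside the interior of $B$. Define the symmetric event

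$$A_n=\Big\{\|F_1-L\|\le2\varepsilon,\ \max_{0\le p\le n}M(Z_p)\le\varepsilon n\Big\}.$$

(i) On $A_n$ we have $\|F_w-L\|\le3\varepsilon$. For large $n$, the function $F_w+\alpha r/n$ is therefore within $4\varepsilon$ of $L$ on $\Theta$, which forces its minimizers into the interior of $B$. Its Hessian on $B$ is within $4\varepsilon$ of $\nabla^2L$, which gives the lower bound $\varepsilon I$ and uniqueness.

(ii) Let $D_n$ be the event that $\|F_0-L\|>\varepsilon$ or $\max_{1\le p\le n}M(Z_p)>\varepsilon n$. It is independent of $Z_0$. Its probability is $o(n^{-2})$, by Eq.(9) and the bound $nP(M>\varepsilon n)\le\varepsilon^{-3}n^{-2}E[M^3;M>\varepsilon n]$. Since $A_n^c\subset D_n\cup\{M(Z_0)>\varepsilon n\}$, for $\varepsilon n\ge 1$ we have

$$E[1+M(Z_0);A_n^c]\le(1+EM)P(D_n)+\frac{2E[M^3;M>\varepsilon n]}{(\varepsilon n)^2}=o(n^{-2}).$$

(iii) Apply the Borel–Cantelli lemma to (ii) and to Eq.(9). Almost surely, $A_n$ eventually holds and $\|F_w-L\|\le\|F_0-L\|+M(Z_0)/n\to0$. Thus $F_w+\alpha r/n\to L$ uniformly on the compact set $\Theta$, and its minimizers converge to the unique minimizer $\theta^*$. ∎

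## B Proof of Lemma 2

On $A_n$, $\theta_{w,\alpha}$ is the only zero of $\nabla(F_w+\alpha r/n)$ in $B$, and the Hessian there is invertible. The implicit function theorem gives

$$\frac{\partial\theta_{w,\alpha}}{\partial w}=-\frac1nH_{w,\alpha}^{-1}\nabla d(Z_0,\theta_{w,\alpha}).$$

By the chain rule and integration over $w$,

$$d(Z_0,\theta_{0,\alpha})=d(Z_0,\theta_{1,\alpha})+\frac1n\int_0^1\phi_{w,\alpha}(Z_0)\,dw.$$

Take expectations on $A_n$. The left side gives $R_n(\alpha)+o(n^{-2})$ by Lemma 1(ii). Since $A_n$ and $\theta_{1,\alpha}$ are symmetric in $Z_0,\dots,Z_n$, the first term on the right gives

$$\frac1{n+1}\sum_{p=0}^nE[d(Z_p,\theta_{1,\alpha});A_n]=\frac n{n+1}E[F_1(\theta_{1,\alpha});A_n].\qquad∎$$

## C Proof of Lemma 3

Let $\rho$ be a common bounded modulus of continuity of $\nabla^3L$ and $\nabla^2r$ on $B$. On $A_n$ put

$$\delta_n=\sup_{w,\alpha}|\theta_{w,\alpha}-\theta^*|,\qquad\eta_n=\sup_w\|F_w-L\|+\delta_n+\rho(\delta_n)+\frac1n,$$

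and put $\eta_n=0$ elsewhere. By Lemma 1, $\eta_n$ is bounded and tends to $0$ almost surely.

We work on $A_n$ and drop the subscript $w$, so that $F=F_w$ and $\theta_\alpha=\theta_{w,\alpha}$. On the segment from $\theta_0$ to $\theta_\alpha$, the derivatives $\nabla^2F,\nabla^3F,\nabla r,\nabla^2r$ are within $O(\eta_n)$ of $q,t,\nabla r(\theta^*),\nabla^2r(\theta^*)$ respectively. Also $H_\alpha=q+O(\eta_n)$. All the Hessians we invert are at least $\varepsilon I$, so their inverses equal $q^{-1}+O(\eta_n)$.

Let $\zeta=\theta_\alpha-\theta_0$, and let $\tilde H$ be the average of $\nabla^2F$ over the segment. Subtracting the two stationarity equations gives $\tilde H\zeta=-(\alpha/n)\nabla r(\theta_\alpha)$. Hence

$$n\zeta=-\alpha v+O(\eta_n).\tag{10}$$

Since $\nabla F(\theta_0)=0$, we have $F(\theta_\alpha)-F(\theta_0)=\frac12\zeta^T\nabla^2F(\theta')\zeta$ for some $\theta'$ on the segment. Eq.(4) follows from Eq.(10) and $v^Tqv=\kappa$.

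For Eq.(5), put $u_\alpha=\nabla d(z,\theta_\alpha)$ and $y_\alpha=H_\alpha^{-1}u_\alpha$, so that $\phi_\alpha(z)=u_\alpha^Ty_\alpha$. Multiplying out, and using the symmetry of the Hessians, verifies the identity

$$\phi_\alpha(z)-\phi_0(z)=(u_\alpha-u_0)^T(y_\alpha+y_0)-y_\alpha^T(H_\alpha-H_0)y_0.\tag{11}$$

Both $\nabla d(z,\cdot)$ and $\nabla^2d(z,\cdot)$ are bounded by $M(z)$ and $M(z)$-Lipschitz on $B$. Thus $y_\alpha$ and $y_0$ both equal $y+O(\eta_nM(z))$. Integrating derivatives along the segment and using Eq.(10), we also get

$$n(u_\alpha-u_0)_i=-\alpha v^j\,\partial_i\partial_jd(z,\theta^*)+O(\eta_nM(z)),$$

$$n(H_\alpha-H_0)_{ij}=\alpha\big(\partial_i\partial_jr-t_{ijk}v^k\big)+O(\eta_n).$$

Substitution into Eq.(11) gives Eq.(5). ∎

## D Proof of Theorem 2

By Lemma 1(iii) we may work on $A_n$. The vectors $\nabla d(Z_p,\bar\theta)$ have empirical mean $-(\alpha/n)\nabla r(\bar\theta)$, so $\bar g$ is their empirical covariance matrix. It differs from their second moment matrix by $O(n^{-2})$, and therefore

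$$N_c(\alpha)=F_0(\theta_{0,\alpha})+\frac cnE_n\phi_{0,\alpha}+O(n^{-3}).$$

Lemma 3 with $w=0$ now yields

$$n^2\{N_c(\alpha)-N_c(0)\}=\tfrac12\kappa\alpha^2-c\alpha E_n\psi+O\big(\eta_n(1+E_nM^2)\big)+O(n^{-1}).$$

The strong law of large numbers and Eq.(6) give the stated limit. When $\kappa>0$ this uniform limit has the unique minimizer $c\,\alpha_{\rm opt}$, so the minimizers converge to it. ∎
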